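\documentclass[twocolumn,prl,amsfonts,amsmath,amssymb]{revtex4}

\newcommand{\para}[1]{{\em #1}\/.---}
\newcommand{\eref}[1]{Eq.~\eqref{#1}}
\newcommand{\Ncc}{N_{\rm cc}}
\newcommand{\ep}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SL}{\mathrm{SL}_2}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\newcommand{\smat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\begin{document}

\title{An Elementary Proof that Inverse Graphs Are Hard for Cycle-Chain Refutation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The inverse graph joins each residue $x$ modulo a prime $p$ to $x\pm1$ and $-x^{-1}$.
Shiraishi and Takahashi showed that, as $p\to\infty$, the best bound on its independent ratio given by cycle-chain refutation tends to $1/2$, whereas the ratio itself is eventually at most $0.499975$.
Their proof of the second fact quotes an expansion estimate that rests on Selberg's $3/16$ theorem.
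We give a short self-contained proof of both facts, and bound the upper limit of the ratio by $0.49992$.
It uses only linear algebra, counting, and the elementary bound on the number of divisors of an integer.
\end{abstract}

\maketitle

\para{Introduction}
The limits of a method for refuting optimization problems are best seen on explicit instances.
For the maximum independent set problem (MIS), Shiraishi and Takahashi~\cite{ST} proposed the inverse graphs as such instances.
These graphs have so few short odd cycles that a cover by cycles and edges cannot exclude an independent set containing almost half of the vertices.
Nevertheless, no such set exists.

Nearly all of the difficulty lies in the last assertion.
Reference~\cite{ST} obtains it from Hoffman's bound and a spectral gap quoted from the survey~\cite{HLW}.
Behind this gap stand Selberg's $3/16$ theorem~\cite{Sel}, which uses automorphic forms and Weil's bound on Kloosterman sums, and a transfer from hyperbolic surfaces to graphs~\cite{Lub}.
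A softer approach, due to Sarnak and Xue~\cite{SX}, compares the high multiplicity of an eigenvalue with a count of integer matrices.
For subgroups of $\SL(\mathbb{Z})$ it has been carried out through analysis on hyperbolic surfaces~\cite{Gam,Tao} or dynamical zeta functions~\cite{CM}, and Ref.~\cite{DSV} gives a discrete version for a different family of graphs, built from quaternions.
The method of Bourgain and Gamburd~\cite{BG} works directly with graphs, but it needs Helfgott's product theorem, and its explicit form~\cite{Kow} gives gaps far too small for the constant of Ref.~\cite{ST}.

In this Letter, we prove the result of Ref.~\cite{ST}, with a slightly better constant, without quoting any expansion theorem.
The strategy is that of Sarnak and Xue.
What makes it short is that we apply it to the two maps $x\mapsto x+1$ and $x\mapsto x/(x+1)$, without their inverses.
A large independent set forces the sum of the two corresponding operators to have an eigenvalue near $-2$.
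The powers of this sum expand into distinct matrices with nonnegative entries, whose average size is known exactly, and a single factorization bounds their coincidences modulo $p$.
This turns out to exclude such an eigenvalue.

\para{Maximum independent set problem}
A set of vertices is {\it independent} if it contains no two adjacent vertices.
Following Ref.~\cite{ST}, we write $N$ for the number of vertices and $N^*$ for the largest size of an independent set, and we call $N^*/N$ the {\it independent ratio}.
One may either erase self loops or forbid the vertices that carry them.
Our proof covers both conventions.

\para{Cycle-chain refutation}
Consider a list of {\it pieces}, each of which is a cycle, a chain (two adjacent vertices), or a single vertex.
We allow any closed walk as a cycle, and count its visits with multiplicity.
Define the {\it capacity} of a cycle of length $\ell$ as $\lfloor \ell/2\rfloor$, and that of a chain or a single vertex as $1$.
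An independent set meets a piece at most as many times as its capacity.
Hence, if the list covers every vertex exactly $m\geq1$ times, then
\begin{equation}
N^*\leq\left\lfloor \frac{\text{total capacity}}{m}\right\rfloor . \label{cc}
\end{equation}
Such a list is a {\it cycle-chain refutation}~\cite{ST}, and $\Ncc$ denotes the least possible value of the right-hand side.

\para{Construction of the graph sequence}
For an odd prime $p$, the {\it inverse graph} has the $N=p$ elements of $\F_p$ as vertices.
The neighbors of $x$ are $x+1$, $x-1$, and $-x^{-1}$, with the convention $0^{-1}=0$.
The theorem to be proved consists of two relations:
\begin{align}
\lim_{p\to\infty}\frac{\Ncc}{N}&=\frac12, \label{main-1}\\
\limsup_{p\to\infty}\frac{N^*}{N}&\leq 0.49992<\frac12. \label{main-2}
\end{align}
Thus, for large $p$, every cycle-chain refutation overestimates $N^*$ by at least a fixed fraction of $N$.
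Reference~\cite{ST} writes the second relation with $\lim$, but what its analytic argument bounds (by $0.499975$) is the upper limit.
Convergence of $N^*/N$ is proved neither there nor here.

We shall use the action $x\mapsto(ax+b)/(cx+d)$ of a matrix $\smat abcd$ of determinant one on the set $X=\F_p\cup\{\infty\}$, which has $q=p+1$ points.
The integer matrices
\begin{equation}
T=\mat1101,\ \ L=\mat1011,\ \ R=\mat0{-1}10
\end{equation}
send $x$ to $x+1$, $x/(x+1)$, and $-1/x$, respectively.

\para{Part 1: Lower bound on refutation}
Fix $k\geq1$, and let $Z$ be the set of vertices lying on an odd cycle of length at most $k$.
We first show that $|Z|$ stays bounded as $p\to\infty$.
As in Ref.~\cite{ST}, we count the roots of quadratic equations.
We add a parity argument to ensure that these equations are not identities, as happens for the even word $(RT)^3$.

Only boundedly many vertices are within distance $k$ of $0$.
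Any other vertex of $Z$ is fixed by a word in $T,T^{-1},R$ of odd length at most $k$.
Modulo $2$, each letter acts as a transposition on the three nonzero vectors of $\F_2^2$, so an odd word is not $\pm1$ as an integer matrix.
There are finitely many such words, and hence for large $p$ none is $\pm1$ modulo $p$.
The fixed-point equation $cx^2+(d-a)x-b=0$ of each word is then nontrivial and has at most two roots.
This bounds $|Z|$.

Now give weight $0$ to the vertices of $Z$ and weight $(1-1/k)/2$ to all others.
No piece weighs more than its capacity.
Indeed, an odd cycle of length $\ell$ has weight $0$ if $\ell\leq k$ and weight at most $(\ell-1)/2$ if $\ell>k$, and for the other pieces it suffices that each weight is at most $1/2$.
Summing over the pieces of a refutation gives the first inequality in
\begin{equation}
\frac{p-|Z|}{2}\left(1-\frac1k\right)-1\leq\Ncc\leq\frac{p-1}{2}.
\end{equation}
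The second comes from the cycle $0,1,\ldots,p-1$.
Letting $p\to\infty$ and then $k\to\infty$, we obtain \eref{main-1}.

\para{Part 2: Upper bound on independent ratio}
We work with real functions on $X$ and the inner product $\langle f,h\rangle=\sum_xf(x)h(x)$.
A matrix $g$ acts on them by the orthogonal operator $(\hat gf)(x)=f(g^{-1}x)$, and products of matrices correspond to products of operators.
The central claim is that, for all sufficiently large $p$, every real number $\mu$ and nonzero function $w$ satisfy
\begin{equation}
(\hat T+\hat L)w=\mu w,\ \ \sum_xw(x)=0\ \ \Longrightarrow\ \ |\mu|<1.99. \label{gap}
\end{equation}
Steps (i) and (ii) prove this claim, and step (iii) deduces \eref{main-2}.
Constants in $O(\cdot)$ depend only on an arbitrary $\ep>0$.

We use the divisor bound: an integer $m\geq1$ has $O(m^\ep)$ divisors~\cite{HW}.
(The number of positive divisors, divided by $m^\ep$, is the product of $(e+1)/r^{e\ep}$ over the prime powers $r^e$ in the factorization of $m$.
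These factors are bounded, and they are at most $1$ once $r\geq2^{1/\ep}$.)

(i) {\it Counting congruent pairs.}
Let $p\leq M<p^2$.
Let $E$ be the number of ordered pairs of distinct matrices $g,g'\in\SL(\mathbb{Z})$ that have entries in $[0,M]$ and are congruent modulo $p$.
We show that
\begin{equation}
E=O\!\left(M^{5+\ep}/p^4\right). \label{count}
\end{equation}
Write
\begin{equation}
g=\mat abcd,\qquad g'=g+p\mat xyzt,
\end{equation}
where $x,y,z,t$ are integers of absolute value at most $M/p$, not all zero.
By exchanging rows or columns in both matrices, we may assume $x\neq0$.
This costs a factor of $4$ in the count and makes the common determinant $\sigma=\pm1$.
With $D=xt-yz$, the equality $\det g'=\det g$ reads
\begin{equation}
bz+cy=at+dx+pD. \label{linear}
\end{equation}
Substituting this and $bc=ad-\sigma$, we find
\begin{align}
(bx-ay)(cx-az)&=bcx^2-ax(bz+cy)+a^2yz\notag\\
&=-\sigma x^2-Da(a+px). \label{factor}
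\end{align}
The right-hand side is not zero.
To see this, note that $a$ and $a+px$ are nonnegative integers differing by $p|x|$.
Hence $Da(a+px)$ either vanishes or has absolute value at least $p|x|$, whereas $0<x^2<p|x|$.

There are $O(M(M/p)^4)$ choices of $\sigma,a,x,y,z,t$.
Each fixes the right-hand side of \eref{factor}, a nonzero integer of absolute value at most $3M^4$.
The divisor bound leaves $O(M^\ep)$ choices for the two factors on the left.
Since $x\neq0$, these factors determine $b$ and $c$, and then \eref{linear} determines $d$.
This proves \eref{count}.

(ii) {\it Bounding the eigenvalue.}
Let $w$ and $\mu$ be as in \eref{gap}, with $\langle w,w\rangle=1$, and put
\begin{equation}
\phi(g)=\langle\hat gw,w\rangle=\sum_xw(x)w(gx).
\end{equation}
Clearly $|\phi(g)|\leq1$.
The group $G=\SL(\F_p)$ has $p(p^2-1)$ elements.
It is transitive on ordered pairs of distinct points of $X$, because $R$ moves $\infty$, while $T$ fixes $\infty$ and permutes the other points cyclically.
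The average of $w(gx)w(gy)$ over $g\in G$ is therefore $1/q$ for $x=y$ and $-1/(qp)$ for $x\neq y$, where we used $\sum_{x\neq y}w(x)w(y)=-1$.
Expanding the square, we see that $\phi^2$ has average $1/q+1/(qp)=1/p$, that is,
\begin{equation}
\sum_{g\in G}\phi(g)^2=p^2-1. \label{square}
\end{equation}

Consider the $2^n$ words of length $n$ in $T$ and $L$.
They are distinct as integer matrices.
Indeed, the top row dominates the bottom row entrywise if the first letter is $T$, the reverse holds if it is $L$, and the rows are never equal, so the letters can be read off and removed one by one.
Their entries are nonnegative, and their matrix sum is $\smat2112^n$, whose entries add up to $2\cdot3^n$.
Hence at most $2\cdot3^n/M$ words have an entry larger than $M$.

Let $r(g)$ be the number of remaining words that reduce to $g\in G$.
Then $\sum_gr(g)^2\leq2^n+E$.
Since $\mu^n=\langle(\hat T+\hat L)^nw,w\rangle$ is the sum of $\phi$ over all the words, the Cauchy--Schwarz inequality and Eqs.~\eqref{square} and \eqref{count} give
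\begin{align}
|\mu|^n&\leq\frac{2\cdot3^n}{M}+\sum_{g\in G}r(g)|\phi(g)|\notag\\
&\leq\frac{2\cdot3^n}{M}+p\,2^{n/2}+O\!\left(\frac{M^{5/2+\ep}}{p}\right) \label{three}
\end{align}
whenever $p\leq M<p^2$.

To balance the three terms, set
\begin{equation}
\rho=(2\cdot3^5)^{1/9}=1.988\cdots ,
\end{equation}
choose $n$ with $p\leq(\rho/\sqrt2)^n<2p$, and put $M=(3/\rho)^n$.
The condition $p\leq M<p^2$ holds for large $p$ because $\rho/\sqrt2<3/\rho<\rho^2/2$.
We now have $3^n/M=\rho^n$, $p\,2^{n/2}\leq\rho^n$, and
\begin{equation}
M^{5/2}/p<2\left(2\cdot3^5/\rho^7\right)^{n/2}=2\rho^n.
\end{equation}
As $M\leq2^n$, \eref{three} becomes $|\mu|^n=O((2^\ep\rho)^n)$.
Fix $\ep$ with $2^\ep\rho<1.99$ and take $n$th roots.
Since $n\to\infty$ with $p$, this proves \eref{gap}.

(iii) {\it From an independent set to an eigenvalue.}
Put $U=RT$, which sends $x$ to $-1/(x+1)$.
As permutations of $X$,
\begin{equation}
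R^2=U^3=1,\qquad RU=T,\qquad RU^2=L. \label{relations}
\end{equation}
Take a maximum independent set and delete from it the solutions of $x^2=-1$, if any.
The resulting set $I\subset\F_p$ has $|I|\geq N^*-2$ and is disjoint from both $TI$ and $RI$.
(The vertex $0$ is no exception, since $R0=\infty\notin I$.)

The three sets $I\setminus UI$, $UI=RTI$, and $RI$ are pairwise disjoint, so $|I\setminus UI|\leq q-2|I|$.
Also $|I\setminus U^2I|=|UI\setminus I|=|I\setminus UI|$.
Hence the set $J=I\cap UI\cap U^2I$ satisfies
\begin{equation}
UJ=J,\quad RJ\cap J=\emptyset,\quad |J|\geq5|I|-2q. \label{J}
\end{equation}
Write $\beta=|J|/q\leq1/2$, and suppose that $\beta\geq0.4996$.

We first repeat the argument behind Hoffman's bound~\cite{BH}.
Let $V$ be the space of $U$-invariant functions with sum zero.
The operator $A=(1+\hat U+\hat U^2)\hat R$ maps $V$ into itself.
It is symmetric on $V$, since $\langle Af,h\rangle=3\langle\hat Rf,h\rangle$ for $f,h\in V$.
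With $1_J$ the indicator of $J$, the function $f=1_J-\beta$ lies in $V$ and has $\langle f,f\rangle=q\beta(1-\beta)$ and $\langle\hat Rf,f\rangle=-q\beta^2$.
Thus there is a nonzero $v\in V$ with $Av=\theta v$ and
\begin{equation}
\theta\leq-\frac{3\beta}{1-\beta}<-2.9952<-\left(1.99+\frac{2}{1.99}\right).
\end{equation}
Consequently $\theta=\mu+2/\mu$ for some real $\mu<-1.99$.

We next make the usual passage from an adjacency operator to a nonbacktracking one~\cite{Ihara}.
By \eref{relations}, the operator $B=\hat T+\hat L$ equals $\hat R(\hat U+\hat U^2)$, so
\begin{equation}
Bv=2\hat Rv,\qquad B\hat Rv=\hat R(A-\hat R)v=\theta\hat Rv-v.
\end{equation}
The function $w=\mu\hat Rv-v$ therefore satisfies
\begin{equation}
Bw=(\mu\theta-2)\hat Rv-\mu v=\mu w.
\end{equation}
It has sum zero, and it is nonzero because $|\mu|>1$ and $\hat R$ preserves norms.
For large $p$ this contradicts \eref{gap}.
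Hence $\beta<0.4996$, and \eref{J} yields
\begin{equation}
N^*<0.49992\,(p+1)+2
\end{equation}
for all sufficiently large $p$.
This proves \eref{main-2}.

\para{Discussion}
We have shown by elementary means that cycle-chain refutation misses $N^*$ by a linear amount on all large inverse graphs.
The gap in \eref{gap} exists because $\rho<2$, which is the inequality $3^5<2^8$.
Written as $\log2/(2\log\frac32)>5/6$, it is the analogue, for words in $T$ and $L$, of Gamburd's condition that a limit set have dimension greater than $5/6$~\cite{Gam}.
In the same comparison, \eref{square}, a special case of Schur orthogonality, plays the role of the multiplicity bound of Sarnak and Xue, and \eref{count} plays the role of their lattice point count.

We have not optimized the constant.
Exact computations for $p\leq311$ suggest an independent ratio near $0.46$~\cite{ST}, and the present argument does not come close to that value.

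\end{document}
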